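# Mining SpeedE: When the Patterns of a Geometric Knowledge Graph Embedding Can Be Extracted

Claude

*Autonomous unpublished manuscript*

## Abstract

Geometric knowledge graph embedding models (gKGEs) are considered interpretable because their relation regions determine logical rules. However, one embedding determines infinitely many rules, and the work that introduced SpeedE left open how to extract them. We prove three results on this problem. (1) For three-dimensional SpeedE embeddings, it is undecidable whether a given relation follows from the others by any rule with a satisfiable body. (2) On a bounded entity space, every SpeedE embedding compiles into a sound Datalog program that entails every Horn rule that survives widening the body's regions by ε. Compilation takes time polynomial in the model's size and in its numerical range divided by ε. (3) For translation models over a norm, the threshold widening factor for the existence of such programs for exclusion rules is, in the worst case, exactly the norm's *projection constant*. This constant equals 1 only for parallelotopes and grows like √d for the norms used by TransE.

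## 1 Introduction

A gKGE represents each relation of a knowledge graph (KG) by a region. It captures an *inference pattern* if all vectors that satisfy the pattern's body also satisfy its head. SpeedE (Pavlović and Sallinger, 2024) uses hyper-parallelograms of one shared width and can capture each of the seven core inference patterns.

**Mining Problem.** Results of this kind start from a pattern and construct an embedding. Interpreting a trained model requires the opposite direction. The limitations section of the SpeedE paper poses this as an open challenge: to mine the learned patterns automatically and efficiently.

Table 1: Our results. Here d is the dimension, R the set of relations, L the model's numerical range divided by the tolerance ε, and λ the projection constant. Rows 2–4 assume a bounded entity space.

| Task | Regions | Result |
|---|---|---|
| Decide whether a relation has a learned pattern | SpeedE | Undecidable for d = 3 (d = 2 for paths) |
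| Compile all ε-robust patterns | SpeedE | O(dL²(L + \|R\|)) Datalog rules |
| Shorten an ε-robust pattern to a captured one | SpeedE | Θ(dL) atoms in the worst case |
| Find a learned pattern if an ε-stable one exists | SpeedE | Polynomial in size and L for fixed d, NP-hard in general |
| Compile exclusions that survive widening by a factor α | Translated norm balls | Always possible if α > λ, not always if α < λ |

**Challenge and Methodology.** Testing one pattern is a linear program. Yet bodies can have any size and shape, and a body that cannot be satisfied implies every head without explaining anything. We therefore treat an embedding as a constraint language and study how its consequences depend on the width.

**Contribution.** We show that (1) exact mining is impossible already in very low dimension. In contrast, (2) on a bounded entity space, any positive width tolerance allows us to compile all robust patterns into one small, sound program, and (3) every robust pattern contains a short captured one. Finally, (4) this is a property of the regions' shape. Among translation models, parallelotopes are the only norm balls for which an arbitrarily small tolerance always suffices. For other norms, and a small enough tolerance, there are embeddings for which no Datalog program of any size works.

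**Organization.** Section 2 discusses related work, and Section 3 gives the definitions. Section 4 treats SpeedE, and Section 5 other shapes. Sections 6 and 7 conclude and state limitations. The appendix contains all proofs.

## 2 Related Work

**From Patterns to Embeddings.** Which rule sets a model can capture has been studied for convex regions (Gutiérrez-Basulto and Schockaert, 2018), boxes (Abboud et al., 2020), parallelograms (Pavlović and Sallinger, 2023), octagons (Charpenay and Schockaert, 2024), and ordering constraints (Pavlović et al., 2024). There the rules are given and the embedding is chosen.

**From Models to Patterns.** Yang et al. (2015) mine short path rules from bilinear embeddings heuristically. Tena Cucala et al. (2022) extract equivalent Datalog programs from monotonic graph neural networks, whose number of layers bounds the depth of the rules. A gKGE comes with no such bound.

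**Techniques.** Encoding stacks by affine maps is classical (Koiran et al., 1994), as is the idea that perturbation restores decidability (Asarin and Bouajjani, 2001). We use the loop structure of two-variable inequalities (Shostak, 1981), their encoding by two-literal clauses (Hochbaum et al., 1993), and the shifting technique of Baker (1994). Sparse instances yield Datalog lower bounds in Feder and Vardi (1998) and, for promise problems, in Atserias and Dalmau (2022). Averaging a Lipschitz map into a linear projection goes back to Lindenstrauss (1964), and Rieffel (2006) identifies Lipschitz extension constants with projection constants.

**Our work** starts from an arbitrary embedding and covers all Horn patterns. To our knowledge, it gives the first completeness guarantee for mining SpeedE and the first link between rule extraction and projection constants.

## 3 Background

### 3.1 The SpeedE Model

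**Representation.** A *configuration* consists of a finite set $R$ of relations, a dimension $d$, and a width $w>0$. Each relation $r$ has, in each coordinate $i$, centers $c^h,c^t$ and slopes $s^h,s^t$. For a width $u$, let

$$P^u_{r,i}=\{(x,y): |x-c^h-s^t y|\le u,\ \ |y-c^t-s^h x|\le u\}. \tag{1}$$

This is an intersection of four half-planes. For vectors $\boldsymbol x,\boldsymbol y$, the triple $r(\boldsymbol x,\boldsymbol y)$ is *true at width $u$* if $(x_i,y_i)\in P^u_{r,i}$ for all $i$. SpeedE's notion of truth is the case $u=w$. Algorithms receive rational parameters.

**Entity Space.** Unless stated otherwise, entity vectors range over a box $[-B,B]^d$. If the box contains all regions involved, this is the same as ranging over $\mathbb R^d$.

The *range* $\Delta$ is the largest value of a left-hand side in (1) on the box. Thus, $\Delta$ is the maximum of $|c|+(1+|s|)B$ over all these inequalities. For a tolerance $\varepsilon>0$, we write $L=\lceil\Delta/\varepsilon\rceil$.

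### 3.2 Inference Patterns

**Patterns.** A *body* $\phi$ is a finite conjunction of atoms $r(V,W)$ over variables. A *pattern* is a rule $\phi\Rightarrow\psi$ whose head $\psi$ is an atom over variables of $\phi$, or $\bot$. In the latter case, it is an *exclusion*.

A pattern *for $r$* has $r$ in its head but not in its body. A *path pattern* has the form $r_1(X_0,X_1)\wedge\dots\wedge r_m(X_{m-1},X_m)\Rightarrow r(X_0,X_m)$. The *core patterns* are symmetry, anti-symmetry, inversion, composition, hierarchy, intersection, and mutual exclusion. We allow their relations to repeat.

**Capturing.** A *solution* of $\phi$ at width $u$ assigns entity vectors to the variables such that all atoms are true at width $u$. The head $\bot$ is never true. A pattern is:

- *captured* if every solution at width $w$ makes $\psi$ true at width $w$;
- *learned* if it is captured and $\phi$ has a solution at width $w$;
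- *$\varepsilon$-robust* if every solution at width $w+\varepsilon$ makes $\psi$ true at width $w$;
- *$\varepsilon$-stable* if it is $\varepsilon$-robust and $\phi$ has a solution at width $w-\varepsilon$.

The first notion is SpeedE's exact capturing. The second discards unsatisfiable bodies, as SpeedE's definition of exclusive capturing does.

**Programs.** A *program* is a finite set of constant-free Datalog rules, which may use auxiliary predicates of any arity and the head $\bot$. It *entails* $\phi\Rightarrow\psi$ if it derives $\psi$ or $\bot$ from the atoms of $\phi$. It is *sound* if every pattern over $R$ that it entails is captured.

## 4 The Methodology

Section 4.1 shows that the most basic mining question cannot be answered exactly. Section 4.2 compiles an embedding into a program, and Section 4.3 extracts patterns over the original relations.

### 4.1 Exact Mining

**Theorem 4.1.** *Given a SpeedE configuration with $d=3$ and a relation $r$, it is undecidable whether there is a learned pattern for $r$. For path patterns, this holds with $d=2$. Both statements hold with entity space $\mathbb R^d$ or a fixed box, and even if all parameters but one center are fixed.*

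Hence, no computable function of the configuration bounds the size of the smallest learned pattern.

**Intuition.** Along a path, each coordinate propagates an upper bound, whose digits we read as a stack. A convex region cannot test a digit for equality. We therefore detect the two possible errors differently. Popping a digit that is too large makes the body unsatisfiable. Popping one that is too small loosens the bound for good, so that the head no longer follows.

### 4.2 Mining with Tolerance

**Theorem 4.2.** *For every SpeedE configuration on a box and every $\varepsilon>0$, there is a sound program that entails all $\varepsilon$-robust patterns. It has $O(dL^2(L+|R|))$ rules over binary predicates, and all but $2|R|+1$ of them are core patterns. It can be computed in time polynomial in $L$ and the input size.*

**Key Insights.** The tolerance affects completeness only, since everything the program entails is captured at the original width. The size is linear in the dimension, although bodies are unrestricted. Moreover, the core patterns gain a second role: over auxiliary relations, they express all robust knowledge of an embedding.

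The next result shows that robustness is the typical case.

**Proposition 4.3.** *Fix the slopes, the width, and the box. For almost all centers, every captured exclusion and every captured pattern for a relation is $\varepsilon$-robust for some $\varepsilon>0$, which may depend on the pattern.*

### 4.3 Explicit Patterns

**Theorem 4.4.** *On a box, every $\varepsilon$-robust pattern $\phi\Rightarrow\psi$ has a sub-body $\phi'\subseteq\phi$ of at most $24dL$ atoms such that $\phi'\Rightarrow\psi$ is captured. It can be found in polynomial time. Conversely, for every $d$ and arbitrarily large $L$, some configuration has a learned $\varepsilon$-robust pattern for a relation $r$, while every learned pattern for $r$ has at least $dL/14$ atoms.*

Thus, the captured patterns with at most $24dL$ body atoms form a finite basis that entails all $\varepsilon$-robust patterns and needs no auxiliary relations. The basis can be huge, so we also ask for single patterns.

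**Theorem 4.5.** *Consider SpeedE configurations on a box.*

1. *Let $G$ be a KG whose triples are true under some entity embedding. In polynomial time, one can find, for every triple that an $\varepsilon$-robust pattern for $r$ derives from $G$, a learned pattern for $r$ with at most $24dL$ body atoms that derives it.*
2. *Without a KG, if an $\varepsilon$-stable pattern for $r$ exists, a learned pattern for $r$ can be found in time polynomial in $(2L)^d$ and the input size.*
3. *If $d$ is part of the input, it is NP-hard to distinguish relations with an $\varepsilon$-stable pattern from relations without a learned pattern, even for polynomially bounded $L$.*

The upper bounds of Sections 4.2 and 4.3 do not use that the width is shared. They therefore hold for ExpressivE as well.

## 5 Beyond Parallelograms

One might expect Theorem 4.2 to hold for all convex regions, by discretization. It does not, and for translation models we can say exactly how far it fails.

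**Translation Models.** Let $F=(\mathbb R^d,\|\cdot\|)$ be a normed space. A *translation configuration* has a width $w>0$ and a vector $\boldsymbol c_r$ for each of finitely many relations. The triple $r(\boldsymbol x,\boldsymbol y)$ is true at width $u$ if $\|\boldsymbol y-\boldsymbol x-\boldsymbol c_r\|\le u$. Entities range over $\mathbb R^d$. The maximum norm gives SpeedE with all slopes equal to 1. The $\ell_1$ and $\ell_2$ norms give TransE (Bordes et al., 2013) with a score threshold.

For $\alpha\ge1$, an *$\alpha$-approximation* is a sound program that entails $\phi\Rightarrow\bot$ whenever $\phi$ has no solution at width $\alpha w$. This is the guarantee of Theorem 4.2 for $\varepsilon=(\alpha-1)w$, restricted to exclusions.

**Projection Constant.** For a finite-dimensional normed space $F'$ that contains $F$ isometrically, consider the least norm of a linear projection from $F'$ onto $F$. The *projection constant* $\lambda(F)$ is the supremum of this quantity over all such $F'$.

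**Theorem 5.1.** *Let $F$ be a finite-dimensional real normed space.*

1. *If $\alpha>\lambda(F)$, every translation configuration over $F$ has an $\alpha$-approximation.*
2. *If $1\le\alpha<\lambda(F)$, some translation configuration over $F$ has none. This remains true when entities range over any sufficiently large box.*

It is known that $\lambda(F)=1$ exactly if the unit ball of $F$ is a parallelotope (Nachbin, 1950; Kelley, 1952). Furthermore, $\lambda(\ell_2^2)=4/\pi$, and both $\lambda(\ell_1^d)$ and $\lambda(\ell_2^d)$ equal $(1+o(1))\sqrt{2d/\pi}$ (Grünbaum, 1960; Rutovitz, 1965).

**Corollary 5.2.** *All translation configurations over $F$ have $\alpha$-approximations for all $\alpha>1$ if and only if the unit ball of $F$ is a parallelotope. For TransE, the threshold factor is $(1+o(1))\sqrt{2d/\pi}$.*

The obstruction carries over to the hyperbolic model RotH (Chami et al., 2020). We set its biases to zero and call a triple true if the transformed head is within the width of the tail.

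**Corollary 5.3.** *For $1\le\alpha<\lambda(\ell_2^d)$, some $d$-dimensional RotH configuration, with small curvature and entities in a box, has no $\alpha$-approximation.*

**Intuition.** A body may be satisfiable in a larger space $F'$ although it is far from satisfiable in $F$. The projection constant measures this gap. We unfold such a body until it looks locally like a tree. It stays unsatisfiable in $F$, but every derivation of a given program then uses only a satisfiable arrangement of its atoms.

## 6 Conclusion

Exact mining of SpeedE's learned patterns is undecidable. On a bounded entity space, however, any width tolerance yields a sound program of polynomial size in $L$ and short explicit patterns. For translation models, the worst-case tolerance needed for exclusions is given by the projection constant, and it vanishes only for parallelotopes. This gives a precise sense in which SpeedE's geometry is more interpretable than that of round regions.

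## 7 Limitations

Our results concern truth by region membership, not rankings by score, and we report no experiments. The lower bounds are worst-case statements, and those of Section 5 use exclusions. Patterns whose head relation occurs in the body, such as transitivity, can be captured without being robust. Theorem 4.2 then promises nothing about them.

We leave open exact mining for $d=1$, and for $d=2$ with general bodies. We also leave open the case $\alpha=\lambda(F)$, and whether rational SpeedE configurations admit finite programs at tolerance zero.

## A Organization and Notation

Sections B–E prove the results of Section 4, and Section F those of Section 5.

We view a body as a directed multigraph on its variables. An *$i$-solution* assigns numbers in $[-B,B]$ to the variables and satisfies the constraints of coordinate $i$. The solutions of a SpeedE body are exactly the $d$-tuples of $i$-solutions. This yields the following.

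**Observation A.1.** *A pattern with head $r(X,Y)$ is $\varepsilon$-robust if and only if (a) for some $i$, there is no $i$-solution at width $w+\varepsilon$, or (b) for each $i$ and each half-plane $H$ of $P^w_{r,i}$, every $i$-solution at width $w+\varepsilon$ maps $(X,Y)$ into $H$. An exclusion is $\varepsilon$-robust if and only if (a) holds. The case $\varepsilon=0$ describes capturing.*

In particular, these properties can be tested by linear programming.

## B Proof of Theorem 4.1

**The Machine.** We use a machine with two stacks over the digits $\{2,4\}$. An instruction $p$ leads from a state $q$ to a state $q'$ and applies one operation to each stack: *push $j$*, *pop $j$*, or *skip*. The operation *pop $j$* is executable only if $j$ is on top. The machine starts in $q_0$, with an input word $\gamma_0$ on stack 1 and with stack 2 empty.

The standard simulation of a universal Turing machine, with block codes and bottom markers, gives a fixed machine with a final state $q_f\ne q_0$ and two properties on well-formed inputs. First, reachability of $q_f$ is undecidable. Second, both stacks are empty whenever $q_f$ is reached.

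For a word $\gamma=j_1\dots j_n$, written top first, let $\mathrm{val}(\gamma)=\sum_k j_k8^{-k}$. We associate the increasing maps $f(x)=(x+j)/8$, $f(x)=8x-j$, and $f(x)=x$ with *push $j$*, *pop $j$*, and *skip*. Coordinate 1 follows stack 1, and coordinate 2 follows stack 2. Coordinate 3 follows stack 2 with the digits 2 and 4 exchanged.

**The Configuration.** The *types* are the states, the instructions, and a symbol $\iota$. Each type has its own offset, a multiple of 2048. Each relation has a head type and a tail type, and we measure $x$ and $y$ from their offsets. Let $w=32$ and $\kappa=\min(1,f(1))$. Let $v=\mathrm{val}(\gamma_0)$ in coordinate 1 and $v=0$ otherwise.

Table 2: The regions of the reduction, in each coordinate.

| Relation | Types | First band | Second band |
|---|---|---|---|
| $\mathit{start}$ | $\iota,\ q_0$ | $-32\le x\le32$ | $v-64\le y\le v$ |
| $\mathit{do}_p$ | $q,\ p$ | $0\le x-f^{-1}(y)\le64$ | $\kappa-64\le y\le\kappa$ |
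| $\mathit{check}_p$ | $p,\ q'$ | $0\le x-y\le64$ | $0\le y\le64$ |
| $r$ | $\iota,\ q_f$ | $-32\le x\le32$ | $-64\le y\le0$ |

These regions have the form (1), and only one center depends on $\gamma_0$. Each region lies within distance 1000 of its offsets in both $x$ and $y$. Hence, every variable of a satisfiable body has a unique type. Any box containing all regions can serve as the entity space.

**From Runs to Patterns.** A run to $q_f$ gives a path body: $\mathit{start}$, followed by $\mathit{do}_p$ and $\mathit{check}_p$ for each executed instruction $p$. Assigning 0 to the first variable and the current stack values to the others is a solution.

In any solution, the inequalities $y\le v$, $y\le f(x)$, and $y\le x$ bound each later variable by the stack value. The last variable is thus at most 0, and it is at least 0 by the last check. The first variable lies in $[-32,32]$. Hence, the path pattern with head $r$ is learned.

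**From Patterns to Runs.** Let $\phi\Rightarrow r(X,Y)$ be a learned pattern for $r$. Then $Y$ has type $q_f$. Fix a coordinate $i$.

*Step 1: A monotone system.* Give variables of instruction type the range $[-4,1]$, and all others the range $[0,1]$. For an atom $a$, let $g_a(x)$ be $v$, $\min(1,f(x))$, or $x$, according to whether $a$ is a start, do, or check atom. The *reduced system* consists of these ranges and the inequalities $y\le g_a(x)$.

Every reduced solution is an $i$-solution. Indeed, the remaining inequalities of Table 2 hold on the ranges, and in particular $x-f^{-1}(y)\le37$.

Conversely, clipping an $i$-solution to the ranges gives a reduced solution. This is immediate for start and check atoms. For a do atom, let $x'\in[0,1]$ be the clipped value of $x$. Then $y\le\min(f(x),f(1))\le f(x')$, also $-4\le f(0)\le f(x')$, and $y\le1$. So a reduced solution exists.

*Step 2: The greatest solution.* The *value* of a directed walk is obtained by applying its maps $g_a$ in order to the number 1. Let $u(V)$ be the infimum of the values of all walks that end in $V$, including the empty walk.

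By induction on walks, every reduced solution is at most $u$. Thus, $u$ respects the ranges, and no walk that ends at a state type has a negative value. Since the $g_a$ are monotone and continuous, $u$ is itself a reduced solution.

Substituting $u$ into coordinate $i$ of a solution gives another solution. As the pattern is captured, $u(Y)\le0$. Hence, some walk to $Y$ has value below $1/4$.

*Step 3: Reading a walk.* Call a value *exact* if it equals $\mathrm{val}(\gamma)$ and *spoiled* if it equals $\mathrm{val}(\gamma)+8^{-|\gamma|}$, for a word $\gamma$. We follow the values of a walk at its state types. The first one is exact if the walk begins at type $\iota$. Otherwise, it is 1, which is spoiled with empty $\gamma$.

An operation that is executable on $\gamma$ acts on $\gamma$ as intended and preserves the status. A non-executable *pop $j$* has one of two effects:

- If the top digit is smaller than $j$, or the value is exact and $\gamma$ is empty, the next value is negative. Step 2 excludes this.
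- If the top digit is larger than $j$, or the value is spoiled and $\gamma$ is empty, the next value is 1.

So a spoiled value stays spoiled. Among all exact and spoiled values, only the exact value of the empty word is below $1/4$. The walk of Step 2 therefore begins at type $\iota$, and all its operations in coordinate $i$ are executable.

*Step 4: Both stacks.* For $d=3$, take this walk for $i=1$. Suppose that it contains a non-executable operation on stack 2, and consider the first one. Before it, the values in coordinates 2 and 3 are exact. Either the stack is empty, or the top digit is too small in one of these two coordinates. Both cases give a negative value, which Step 2 excludes for every walk. Hence, the walk is a run to $q_f$.

For path patterns, delete coordinate 3. No atom enters type $\iota$, so the only walk from type $\iota$ to $Y$ is the whole path. Step 3 for $i=1,2$ shows that it is a run to $q_f$. ∎

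## C Proofs of Theorem 4.2 and Proposition 4.3

**Cells and Rays.** Partition $[-B,B]$ into $2L$ intervals of length $B/L$, called *cells*. A *ray* is the union of an initial or final segment of cells, possibly empty. There are $4L$ rays, and the complement $\bar A$ of a ray $A$ is a ray.

Let $H=\{ax+by\le\beta\}$ be a half-plane of $P^w_{r,i}$, scaled as in (1). On the closure of a product of cells $I\times I'$, the form $ax+by$ varies by at most $\Delta/L\le\varepsilon$.

The *outer quadrant* of $I\times I'$ for $H$ is a product of rays $A\times A'$. Here $A$ consists of $I$ and all cells to its right if $a\ge0$, or to its left if $a<0$. The ray $A'$ is defined likewise from $I'$ and $b$. Two facts follow directly:

- **(Q1)** If the closure of $I\times I'$ misses $H$, so does its outer quadrant.
- **(Q2)** If $I\times I'\not\subseteq H$, no product of cells in its outer quadrant is contained in $H$.

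**The Program.** We use binary predicates with the following intended meanings on pairs $(\boldsymbol x,\boldsymbol y)$:

- $\mathit{eq}$ is equality, and $\mathit{all}$ is always true;
- $\mathit{no}^i_{A,A'}$ says that $(x_i,y_i)\notin A\times A'$;
- $\mathit{out}^i_A$ says that $\boldsymbol x=\boldsymbol y$ and $x_i\notin A$.

The $2|R|+1$ bookkeeping rules are $r(X,Y)\Rightarrow \mathit{eq}(X,X)$, $r(X,Y)\Rightarrow \mathit{eq}(Y,Y)$, and $\mathit{eq}(X,X)\wedge \mathit{eq}(Y,Y)\Rightarrow \mathit{all}(X,Y)$. The other rules range over all relations, coordinates, and rays. Omitted arguments are $(X,Y)$.

1. $r\Rightarrow \mathit{no}^i_{A,A'}$ if $A\times A'$ misses some half-plane of $P^w_{r,i}$.
2. $\mathit{eq}\Rightarrow \mathit{no}^i_{A,A'}$ if $A\cap A'=\emptyset$.
3. $\mathit{no}^i_{A,A'}(X,Y)\Leftrightarrow \mathit{no}^i_{A',A}(Y,X)$.
4. $\mathit{no}^i_{A,C}(X,Y)\wedge \mathit{no}^i_{\bar C,A'}(Y,Z)\Rightarrow \mathit{no}^i_{A,A'}(X,Z)$.
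5. $\mathit{eq}\wedge \mathit{no}^i_{A,A}\Rightarrow \mathit{out}^i_A$, and $\mathit{out}^i_A\wedge \mathit{out}^i_{\bar A}\Rightarrow\bot$.
6. $\mathit{out}^i_A(X,Y)\wedge \mathit{all}(Y,Z)\Rightarrow \mathit{no}^i_{A,A'}(X,Z)$.
7. $\mathit{all}\wedge\bigwedge \mathit{no}^i_{A,A'}\Rightarrow r$. The conjunction runs over all $i$, all half-planes $H$ of $P^w_{r,i}$, and the outer quadrants of all products of cells not contained in $H$.
8. $\mathit{eq}\wedge\bigwedge \mathit{no}^i_{A,A}\Rightarrow r$. There is one conjunct for each $i$ and $H$, where the ray $A$ is the union of the cells that contain some $x$ with $(x,x)\notin H$.

We split Rules 7 and 8 into intersection patterns using fresh predicates. Rule 4 has $O(dL^3)$ instances, and the others have $O(d|R|L^2)$ in total.

**Soundness.** All rules hold under the intended meanings. For Rule 7, a point outside $H$ lies in the outer quadrant of its own product of cells, so it falsifies a conjunct. Rule 8 is analogous.

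**Completeness.** Let $\phi\Rightarrow\psi$ be $\varepsilon$-robust, and suppose that the program does not derive $\bot$ from $\phi$. Introduce propositional literals $[V\in A]$, with $[V\in\bar A]$ as the negation. Read each derived fact $\mathit{no}^i_{A,A'}(V,W)$ as the clause $\neg[V\in A]\vee\neg[W\in A']$. Let $\mathcal C_i$ be the set of these clauses.

By Rules 3 and 4, $\mathcal C_i$ is closed under resolution. Here a unit clause appears as a doubled literal, and resolving with it takes two applications of Rule 4. Rule 5 excludes two complementary units.

A resolution-closed clause set without the empty clause is satisfiable and contains a subclause of every non-tautological clause that it implies (Lee, 1967). Rule 2 supplies the tautologies, and Rules 5 and 6 extend unit clauses. So $\mathcal C_i$ contains every clause with at most two literals that it implies.

Consider a truth assignment that satisfies $\mathcal C_i$. By Rule 2, the rays that are true at a variable $V$ are nonempty and intersect pairwise. Being intervals of cells, they share a cell $I_V$. A ray is then true at $V$ exactly if it contains $I_V$.

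We claim that *every* choice of points $x_V\in I_V$ is an $i$-solution at width $w+\varepsilon$. Otherwise, an atom on $(V,W)$ violates one of its half-planes $H$ by more than $\varepsilon$. Then the closure of $I_V\times I_W$ misses $H$. By (Q1) and Rule 1, $\mathcal C_i$ contains a clause that the assignment falsifies.

Thus, $\phi$ has a solution at width $w+\varepsilon$. So $\psi$ is an atom $r(X,Y)$, and case (b) of Observation A.1 holds.

Suppose that $X\ne Y$, and consider a conjunct $\mathit{no}^i_{A,A'}$ of Rule 7 with its half-plane $H$. If an assignment satisfying $\mathcal C_i$ falsified it, then $I_X\times I_Y\not\subseteq H$ by (Q2). Choosing $(x_X,x_Y)\notin H$ would contradict (b). Hence, every conjunct is implied by $\mathcal C_i$, so it is derived, and Rule 7 yields $\psi$. If $X=Y$, the same argument applies to Rule 8. ∎

**Proof of Proposition 4.3.** As $\varepsilon$ decreases to 0, the solution sets of a body at width $w+\varepsilon$ are compact and decrease to its solution set $S$ at width $w$. If $S$ is empty, so is one of these sets, and the pattern is robust.

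Otherwise, consider the $4d$ linear forms of the head. The set $S$ does not depend on the head's centers. So the maximum of such a form over $S$ equals its bound for only one value of the corresponding center. Outside a null set, all $4d$ inequalities of a captured pattern are therefore strict. By compactness, they persist for small $\varepsilon$. There are countably many patterns, which completes the proof. ∎

## D Proof of Theorem 4.4

**Lemma D.1.** *Let $N$ be a strict linear inequality in at most two variables, or the trivial constraint. Suppose that no $i$-solution of $\phi$ at width $w+\varepsilon$ satisfies $N$. Then there are at most $6(L-1)$ atoms of $\phi$ whose constraints in coordinate $i$ at width $w$ cannot be satisfied in $[-B,B]$ together with $N$.*

*Proof.* Consider the system consisting of $N$, the box inequalities, and the four *atom inequalities* of each atom at width $w+\varepsilon$. Take a minimal infeasible subsystem $\Sigma$. Let it have $m$ inequalities and involve $n$ variables.

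By Helly's theorem, $m\le n+1$. Every variable occurs in at least two inequalities. Otherwise, we could solve the rest by minimality and then adjust that variable. Each inequality has at most two variables, so

$$\sum_V(\deg V-2)\le2m-2n\le2 .$$

Call a variable *branching* if its degree is at least 3. There are at most two such variables, and their degrees sum to at most 6.

Removing the branching variables from the incidence graph of $\Sigma$ leaves paths and cycles. The cycles do not touch branching variables. Along each path and cycle, color the atom inequalities periodically with $1,\dots,L$.

Now delete one color class from the full incidence graph. The paths break into pieces with at most $L-1$ atom inequalities, and the cycles into pieces with at most $2(L-1)$. The branching variables join at most six path pieces. Hence, each component has at most $6(L-1)$ atom inequalities.

Suppose that the lemma fails. Then each component has a solution in the box at width $w$. Components share no variables. So for each color $j$, there is an assignment $x^j$ in the box that satisfies all of $\Sigma$ at width $w$, except possibly the inequalities of color $j$.

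Consider the average of $x^1,\dots,x^L$. It satisfies the uncolored inequalities by convexity. The left-hand side of an atom inequality is at most $w$ in $L-1$ of the assignments and at most $\Delta$ in the remaining one. Its average is at most $w+\Delta/L\le w+\varepsilon$. So $\Sigma$ is feasible, a contradiction. ∎

**Upper Bound.** In case (a) of Observation A.1, apply the lemma once with trivial $N$. In case (b), apply it $4d$ times, with $N$ the complement of each half-plane of the head. Take the union of the resulting atoms, and add at most two atoms so that the head's variables occur. This gives a captured pattern with at most $24d(L-1)+2\le24dL$ atoms.

To find it, compute $\Sigma$ by greedy deletion and linear programming. If $L>m$, keep all its atoms. Otherwise, test the components for each color.

**Three Regions.** For the lower bound and for Section E, let $B=w=1$ and $\delta\ge0$. We use three regions:

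- the *free* region $|x|\le1$, $|y|\le1$;
- $D(\delta)$, given by $|x-(1+\delta)-y|\le1$, $|y|\le1$, which on the box means $y\le x-\delta$;
- $T(\theta)$ for $\theta\le 1$, given by $|x|\le1$, $|y-(\theta-1)|\le1$, which on the box means $y\le\theta$.

Suppose that in some coordinate, each atom of a satisfiable body is free or equal to $D(\delta)$, for one $\delta>0$. Let $\mathrm{depth}(V)$ be the greatest length of a directed walk of $D(\delta)$-atoms that ends in $V$. Then

$$V\mapsto1-\delta\cdot\mathrm{depth}(V)\tag{2}$$

is a solution in this coordinate. It satisfies the atoms, and it stays in the box because it dominates every solution.

**Lower Bound.** Let $\varepsilon=1/(4m)$ for an integer $m\ge1$. Let the relation $a_i$ be $D(2\varepsilon)$ in coordinate $i$ and free elsewhere. Let $r$ be $T(1/2)$ in every coordinate. Then $\Delta=3+2\varepsilon$ and $L=12m+2\le14m$.

For each $i$, join $X$ to $Y$ by a path of $2m$ atoms $a_i$. This body is satisfiable. At width $1+\varepsilon$, it forces $Y_i\le1-2m\varepsilon=1/2$ for all $i$. So with head $r(X,Y)$, it is learned and $\varepsilon$-robust.

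By (2), every learned pattern for $r$ needs $\mathrm{depth}(Y)\ge m$ in each coordinate. The corresponding walks are paths, since values strictly decrease along them. The pattern thus has at least $dm\ge dL/14$ atoms. ∎

## E Proof of Theorem 4.5

**Part 1.** Let $\phi$ be $G$ without its $r$-triples, read as a body. If an $\varepsilon$-robust pattern for $r$ derives $r(a,b)$ from $G$, then $\phi\Rightarrow r(a,b)$ is $\varepsilon$-robust. Test this for all pairs by Observation A.1, and shorten by Theorem 4.4. The resulting bodies are satisfiable because $G$ is.

**Part 2.** Take as entities the $(2L)^d$ vectors of cell midpoints from Section C. Let $G$ contain all triples that are true among them. Rounding to midpoints changes each form in (1) by at most $\varepsilon$. So rounding a solution at width $w-\varepsilon$ maps the body of a stable pattern into $G$. Now apply Part 1.

**Part 3.** We reduce from the question whether a graph without isolated vertices has an independent set of size $k\ge2$. Use a coordinate 0 and one coordinate for each edge $e$.

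For each vertex $v$, let the relation $a_v$ be $D(1/k)$ in coordinate 0. In coordinate $e$, let it be $D(3/2)$ if $v\in e$ and $D(0)$ otherwise. Let $r$ be $T(1/(2k))$ in coordinate 0 and free elsewhere. Put $\varepsilon=1/(2k^2)$, so that $L=9k^2$.

An independent set of size $k$ gives a path of $k$ atoms, one for each of its vertices. In each coordinate, start at 1 and descend by $\delta+\varepsilon$ across each $D(\delta)$. The total descent is at most $3/2+k\varepsilon\le7/4$, so this is a solution at width $1-\varepsilon$. At width $1+\varepsilon$, the last variable is at most $k\varepsilon=1/(2k)$ in coordinate 0. The path pattern is therefore $\varepsilon$-stable.

Conversely, by (2), a learned pattern for $r$ contains a directed walk of $k$ atoms. The box has length 2, so for each edge $e$, at most one step of this walk is labeled by a vertex of $e$. The labels are thus distinct and independent. ∎

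## F Proofs of Theorem 5.1 and Corollary 5.3

### F.1 The Upper Bound

**Factoring Through a Cube.** For small $\theta>0$, finitely many norming functionals give a linear map $J:F\to\mathbb R^m$ with $(1-\theta)\|x\|\le\|Jx\|_\infty\le\|x\|$. Equip $\mathbb R^m$ with the norm whose unit ball is the convex hull of $(1-\theta)[-1,1]^m$ and the image of the unit ball of $F$. This makes $J$ isometric.

Hence, there is a linear map $\pi$ with $\pi J=\mathrm{id}$ and $\|\pi z\|\le\lambda(F)\|z\|_\infty/(1-\theta)$. Choose $\theta$ and $\eta>0$ such that $\lambda(F)(w+\eta)/(1-\theta)\le\alpha w$.

**The Program.** Let $a^\pm_{r,i}=\lceil(w\pm(J\boldsymbol c_r)_i)/\eta\rceil$, and let the integer $A\ge1$ bound their absolute values. For integers $j$ with $|j|\le A$, the predicate $\mathit{le}^i_j$ is intended to say $(J\boldsymbol y-J\boldsymbol x)_i\le j\eta$. The rules are:

- $r(X,Y)\Rightarrow \mathit{le}^i_{a^+_{r,i}}(X,Y)$ and $r(X,Y)\Rightarrow \mathit{le}^i_{a^-_{r,i}}(Y,X)$;
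- $\mathit{le}^i_j(X,Y)\wedge \mathit{le}^i_{j'}(Y,Z)\Rightarrow \mathit{le}^i_{j''}(X,Z)$ whenever $j+j'\le j''$;
- $\mathit{le}^i_j(X,X)\Rightarrow\bot$ for $j<0$.

They hold under the intended meanings, so the program is sound.

**Completeness.** For each $i$, read the derived facts as weighted edges. We claim that a closed walk of negative weight leads to $\bot$. If the walk has a nonnegative edge, then some nonnegative edge is next to a negative one. Merge these two into one edge with their total weight, which lies in $[-A,A]$. If all edges are negative, merge two neighbors into an edge of weight $-1$. Repeating these steps ends in a negative loop.

So if $\bot$ is not derived, none of the $m$ systems of difference constraints has a negative cycle, and all are feasible. This gives $z_V\in\mathbb R^m$ with $\|z_W-z_V-J\boldsymbol c_r\|_\infty\le w+\eta$ for each atom $r(V,W)$. Then $V\mapsto\pi z_V$ is a solution at width $\alpha w$. ∎

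### F.2 The Lower Bound

We use two known facts.

- **(F1)** Let a program have at most $k$ variables per rule and derive $\bot$ from $\phi$. Then it derives $\bot$ from a body $\chi$ of treewidth less than $k$ that maps homomorphically to $\phi$ (Feder and Vardi, 1998). To obtain $\chi$, unfold the derivation into a tree and give each connected set of occurrences of a variable its own name.
- **(F2)** For each $k$, there is a constant $C_k$ with the following property. For every $D\ge1$, every graph without a $K_{k+1}$ minor has a random vertex partition such that any two vertices of a part have distance at most $D$ in the graph, and each edge is cut with probability at most $C_k/D$ (Klein et al., 1993; Fakcharoenphol and Talwar, 2003). This covers graphs of treewidth less than $k$.

Choose $\delta>0$ such that $\beta:=\alpha(1+\delta)<\lambda(F)$. Choose a finite-dimensional $F'\supseteq F$ that has no projection onto $F$ of norm at most $\beta$. Extend a basis of $F$ to a basis of $F'$, and let $\Gamma$ be its rational span.

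**Step 1: A body that is satisfiable in $F'$ but not in $F$.** For each $c\in\Gamma\cap F$, take a relation $r_c$ with translation $c$. Let $\Phi$ be the infinite body with variables $V_g$ for $g\in\Gamma$ and with all atoms $r_c(V_g,V_{g'})$ such that $\|g'-g-c\|\le1$. We claim that some finite $\phi_0\subseteq\Phi$ has no solution in $F$ at width $\beta$.

Suppose otherwise. Solutions can be translated so that $V_0$ is mapped to 0. Each $V_{h+g}$ is joined to $V_h$ by a path of $\lceil\|g\|\rceil$ atoms $r_0$. By compactness, $\Phi$ therefore has a solution $(x_g)_{g\in\Gamma}$ at width $\beta$. For the same reason, the function $h\mapsto x_{h+g}-x_h$ is bounded for each $g$.

Let $\pi(g)$ be the average of this function under a translation-invariant mean on the abelian group $\Gamma$. By invariance, $\pi$ is additive, so it extends to a linear map $F'\to F$. Since balls are closed and convex,

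$$\|\pi(g)-c\|\le\beta\quad\text{whenever } g\in\Gamma,\ c\in\Gamma\cap F,\ \|g-c\|\le1 .$$

Taking $c=0$ gives $\|\pi\|\le\beta$. Taking $g=c$ and scaling $c$ gives $\pi(c)=c$. So $\pi$ is a projection of norm at most $\beta$, a contradiction.

Our configuration consists of the relations of $\phi_0$, with width $w=1+\delta$. Note that $\alpha w=\beta$.

**Step 2: Removing short cycles.** Let $Q$ be a finite quotient of the free group on the atoms of $\phi_0$. Define a body $\phi_Q$ with variables $(V,\sigma)$ for $\sigma\in Q$. For each atom $a=r(V,W)$ of $\phi_0$ and each $\sigma$, it has the atom $r((V,\sigma),(W,\sigma a))$.

Averaging a solution of $\phi_Q$ over $\sigma$ gives a solution of $\phi_0$ at the same width. So $\phi_Q$ has no solution at width $\beta$.

Every undirected cycle of $\phi_Q$, including loops and parallel atoms, spells a nonempty reduced word that is trivial in $Q$. Free groups are residually finite. Hence, the girth of $\phi_Q$ can be made arbitrarily large.

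**Step 3: Forests have bounded solutions.** Attach the vector $z_U=g$ to each variable $U=(V_g,\sigma)$. Let $M\ge\delta$ bound the norms of these vectors, and put $t=\delta/(4M)$ and $\rho=2M+1/t$. These constants do not depend on $Q$. We claim that every forest in $\phi_Q$ has a solution in $F$ at width $1+\delta/2$ in which all vectors have norm at most $\rho$.

Root each tree and assign 0 to the root. Let $W$ be a child of $U$. Let $c$ be the translation of the atom between them, negated if the atom points from $W$ to $U$. Then $\|z_W-z_U-c\|\le1$. Set $x_W=(1-t)x_U+c$, which lies in $F$. We have

$$x_W-z_W=(1-t)(x_U-z_U)-tz_U-(z_W-z_U-c).$$

By induction, $\|x_W-z_W\|\le M+1/t$, and so $\|x_W\|\le\rho$. The atom's error is $\|x_W-x_U-c\|=t\|x_U\|\le t\rho=1+\delta/2$, as claimed.

**Step 4: No program works.** Suppose that an $\alpha$-approximation exists, with at most $k$ variables per rule. Choose an integer $D$ such that

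$$\frac{C_k}{D}\Big(2\rho+\max_r\|\boldsymbol c_r\|\Big)\le\frac\delta2 .$$

Then choose $\phi_Q$ with girth greater than $2D+1$. By Step 2, the program derives $\bot$ from $\phi_Q$. Let $\chi$ be given by (F1), and partition its variables by (F2).

Each part maps into a ball of radius $D$ in $\phi_Q$, and such a ball induces a forest. On each part, pull back the solution of Step 3. This defines a random assignment for $\chi$. An uncut atom has error at most $1+\delta/2$. A cut atom has error at most $2\rho+\max_r\|\boldsymbol c_r\|$.

By convexity of the norm, the expected assignment has error at most $1+\delta=w$ on every atom. So $\chi\Rightarrow\bot$ is entailed but not captured, which contradicts soundness.

This solution lies in the ball of radius $\rho$, which does not depend on the program. The argument therefore applies to every box that contains this ball. ∎

### F.3 Proof of Corollary 5.3

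Pick $\alpha<\alpha'<\lambda(\ell_2^d)$. Take the configuration of Section F.2 for $\alpha'$, with its width $w$ and a suitable box. Choose $\eta>0$ such that $\alpha(w+\eta)+\eta\le\alpha'w$.

Give RotH identity rotations and the translations $\boldsymbol c_r$. As the curvature tends to 0, half the hyperbolic distance between the transformed head and the tail converges to $\|\boldsymbol y-\boldsymbol x-\boldsymbol c_r\|_2$, uniformly on the box. Fix a curvature for which the difference is at most $\eta$, and give RotH the width $2(w+\eta)$.

A body without a Euclidean solution at width $\alpha'w$ has no RotH solution at $\alpha$ times this width. So an $\alpha$-approximation for RotH derives $\bot$ from every $\phi_Q$. By Step 4, it then derives $\bot$ from a body with a Euclidean solution in the box at width $w$. That solution is also a RotH solution, which contradicts soundness. ∎
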